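\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\R{\mathbb{R}}
\def\oR{\overline{\R}}
\def\d{{\rm d}}
\def\dist{{\rm dist}}
\def\dom{{\rm dom}\,}
\def\osc{{\rm osc}\,}
\def\la{\langle}
\def\ra{\rangle}
\def\F{\mathcal{F}}
\def\ph{\varphi}
\def\ep{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf DESCENT FLOWS OF NON-AMENABLE FUNCTIONS\\ HAVE FINITELY MANY SMOOTH PIECES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We study the continuous-time counterparts of the subderivative method, the subgradient method and back-propagation. For a semialgebraic function, and more generally for a function definable in a polynomially bounded o-minimal structure, we prove that every such descent trajectory enters and leaves each definable set only finitely many times. No convexity, Clarke regularity, continuity, constraint qualification or genericity is assumed, and the trajectory need not be unique or bounded. Consequently, it is a finite concatenation of smooth gradient arcs, it identifies its last active manifold in finite time, and each arc has limiting tangents. In particular, the gradient flow of a ReLU network with squared loss changes its activation pattern finitely many times. The theorem extends the recently proved non-oscillation of analytic gradient trajectories to nonsmooth functions, and its proof does not use that result.}

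\section{Introduction}
Consider the problem
\begin{equation}\label{comp}
\mbox{minimize}\;\; f(x):=(g\circ F)(x)\quad\mbox{over}\;\; x\in\R^n,
\end{equation}
where $g:\R^m\to\oR:=(-\infty,\infty]$ may be non-convex and $F:\R^n\to\R^m$ may be non-differentiable. Mohammadi \cite{m} calls such functions non-amenable. His subderivative method moves from $x$ along a solution of
\begin{equation}\label{search}
\min_{\|w\|\le1}\d f(x)(w),\qquad\mbox{where}\quad \d f(x)(w):=\liminf_{t\downarrow0,\;w'\to w}\frac{f(x+tw')-f(x)}{t}.
\end{equation}
In continuous time, this rule takes the following form, which is a steepest descent curve in the sense of \cite{dil}.
\begin{center}
\fbox{\parbox{0.88\textwidth}{{\bf Subderivative Flow.} A $1$-Lipschitz curve $\gamma$ in $\dom f$ such that $f\circ\gamma$ is nonincreasing and
\[
(f\circ\gamma)'(t)=\min_{\|w\|\le1}\d f(\gamma(t))(w)<0\quad\mbox{for almost every }t .
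\]}}
\end{center}
In applications, $\dom f$ is divided into finitely many manifolds on which $f$ is smooth. A descent curve may cross these manifolds, slide along them and leave them again, and different curves may merge or branch. The existing theory gives differential relations at almost every instant, together with bounds on the length. It leaves open whether the curve can switch between manifolds infinitely often, either in finite time (Zeno behavior) or as $t\to\infty$. Our aim is to show that it cannot.

\subsection{Our Contribution}
Throughout, \emph{definable} refers to a fixed polynomially bounded o-minimal structure on the real field \cite{dm}. The reader may take it to mean semialgebraic, or globally subanalytic. We write $\nabla_Mf$ for the gradient of $f|_M$ in the induced Euclidean metric.

\begin{Definition}[\bf descent trajectory]\label{traj}
Let $f:\R^n\to\oR$ be definable and let $I\subseteq\R$ be any interval. A locally absolutely continuous curve $\gamma:I\to\dom f$ is a \emph{descent trajectory} if $f\circ\gamma$ is nonincreasing and there is a finite partition of $\dom f$ into definable $C^1$ manifolds, on each of which $f$ is $C^1$, such that
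\begin{equation}\label{flow}
\gamma'(t)=-\lambda(t)\nabla_Mf(\gamma(t)),\quad\lambda(t)\ge0,\quad\mbox{for almost every }t,
\end{equation}
where $M$ is the manifold containing $\gamma(t)$.
\end{Definition}

This covers the subderivative flow, Clarke subgradient flows and the flows generated by back-propagation.

\begin{Theorem}[\bf finiteness of descent trajectories]\label{main}
Let $\gamma:I\to\R^n$ be a descent trajectory of a definable function $f:\R^n\to\oR$. For every definable set $\Omega\subseteq\R^n$, the set $\{t\in I\mid\gamma(t)\in\Omega\}$ is a finite union of points and intervals.
\end{Theorem}

Thus nonsmooth descent consists of finitely many smooth gradient descents on manifolds (Corollary \ref{pieces}). Section \ref{sec2} contains examples, earlier work and preliminaries. Section \ref{sec3} bounds the angle through which a trajectory can turn around a definable manifold. Section \ref{sec4} deduces Theorem \ref{main} by approximating the trajectory with manifolds of increasing dimension.

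\section{Examples}\label{sec2}
We repeatedly use the following \emph{tangency principle}. If $\gamma$ is absolutely continuous and $M$ is a $C^1$ manifold, then $\gamma'(t)$ is tangent to $M$ for almost every $t$ with $\gamma(t)\in M$. Indeed, this holds at every point of differentiability that is not isolated in $\gamma^{-1}(M)$. In particular, \eqref{flow} persists when the partition is refined.

\begin{Example}[\bf subderivative flow]
Let $f$ be definable, and partition $\dom f$ into definable $C^1$ manifolds on which $f$ is $C^1$. Along a subderivative flow, at almost every instant,
\[
\la\nabla_Mf(\gamma),\gamma'\ra=(f\circ\gamma)'=\min_{\|w\|\le1}\d f(\gamma)(w)\le-\|\nabla_Mf(\gamma)\| .
\]
The left side is negative and $\|\gamma'\|\le1$, so $\gamma'=-\nabla_Mf/\|\nabla_Mf\|$. Hence $\gamma$ is a descent trajectory.
\end{Example}

\begin{Example}[\bf subgradient flows]
For a lower semicontinuous definable $f$, there is a partition as in Definition \ref{traj} such that every Clarke subgradient at $x\in M$ projects on the tangent space $T_xM$ to $\nabla_Mf(x)$ \cite{bdls}. Hence every solution of $\gamma'\in-\partial_Cf(\gamma)$ with $f\circ\gamma$ nonincreasing is a descent trajectory. The monotonicity is automatic when $f$ is locally Lipschitz \cite{dil,ddkl}. Since $f$ may be discontinuous and extended-real-valued, this includes the difference of max functions, complementarity constraints and the function $\|Ax+b\|_0$ considered in \cite{m}, with definable data. In each case the active index set changes finitely many times.
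\end{Example}

\begin{Example}[\bf training a ReLU network]
The squared loss of a ReLU network on a finite sample is semialgebraic in the weights, and so is every pre-activation. Back-propagation selects from a semialgebraic conservative field, and such a field obeys the same projection formula \cite{bp}. Therefore, along every subgradient or back-propagation flow, the signs in $\{-,0,+\}$ of all pre-activations change finitely many times. This holds for every depth, sample and initial point. For analytic losses, such as the cross-entropy, it holds along every bounded trajectory.
\end{Example}

\begin{Example}[\bf role of the assumptions]
Monotonicity of $f\circ\gamma$ cannot be dropped. For
\[
f(x)=|x_1|+|x_2|-2x_1\,{\rm sgn}\,x_2+2x_2\,{\rm sgn}\,x_1,
\]
the equation $\gamma'=-\nabla f(\gamma)$ on the open quadrants gives Filippov's spiral \cite{f}, which crosses the axes infinitely often in finite time. At each crossing $f$ jumps upward. The Euclidean norm in \eqref{search} also matters: in the $\ell_1$ norm, every descending staircase is a steepest descent curve of $x_1+x_2$.
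\end{Example}

\subsection{Related works}
\begin{itemize}\item{\bf Smooth gradient flows}\end{itemize}
Bounded gradient trajectories of definable functions have finite length \cite{k}. Kurdyka, Mostowski and Parusi\'nski \cite{kmp} proved Thom's conjecture that the secants of an analytic gradient trajectory converge. The stronger non-oscillation conjecture of Moussu was known in special cases, for example on surfaces with an isolated singularity \cite{gs}. Ding \cite{ding} recently proved it for analytic functions on analytic Riemannian manifolds, and the preprint \cite{defin} treats gradient flows of definable potentials in definable Lipschitz metrics. Results on a single gradient equation cannot be applied to \eqref{flow} one manifold at a time, because the point at issue is whether the curve settles in one manifold.

Our overall plan is that of \cite{ding}: bound the spherical length of the normal displacement from a definable graph, and exclude repeated excursions by levels that can be crossed in one direction only. The use of bounded control functions comes from \cite{kmp}. To carry this plan out for a discontinuous velocity field, we use the exact identity \eqref{ident} and the lifting estimate of Lemma \ref{lift}. Neither requires any compatibility between adjacent manifolds.

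\begin{itemize}\item{\bf Nonsmooth flows}\end{itemize}
Existence and finite length of subgradient curves are studied in \cite{bdl,dil}, and the length of definable sweeping processes in \cite{dd}. Identification of an active manifold by subgradient curves is proved in \cite{lt} under an identifiability assumption. Zeno behavior has been excluded for continuous conewise linear systems \cite{cps}. We know of no earlier finiteness theorem for general non-convex, non-differentiable semialgebraic functions.

\subsection{Preliminaries}
We use the standard facts of o-minimal geometry \cite{vd,dm}: $C^q$ cell decomposition, definable choice, uniform finiteness and the properties of dimension. In particular, a bounded definable family of curves has uniformly bounded lengths. Also, a definable function of $(z,v)$ that is continuous in $v$ is jointly continuous over each piece of a finite definable partition of the $z$-space.

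The letter $E$ always denotes a closed nowhere dense definable set, and
\[
D_E(y):=\min\{1,\dist(y;E)\}.
\]
The letters $c,C$ denote positive constants that may change from line to line. Polynomial boundedness enters only through the following known estimate.

\begin{Lemma}[\bf logarithmic gradients]\label{log}
For each definable $\psi:\R^k\to\R$ there are $E$ and $C$ such that, outside $E$, $\psi$ is $C^1$ and $\|\nabla\psi\|\le C|\psi|/D_E$.
\end{Lemma}
\begin{proof}
By the preparation theorem \cite{ds}, a definable function has the form $a(y')|y_k-b(y')|^\alpha U(y)$ on each of finitely many definable sets covering $\R^k$. Here $y'=(y_1,\dots,y_{k-1})$, the functions $a,b$ are definable, $\alpha\in\R$ and $\frac12\le U\le\frac32$. Apply this to $\psi$ and $\partial_k\psi$. Let $E$ contain the boundaries of the covering sets, the graphs of the functions $b$, and the points where $\psi$ is not $C^1$. On the segment of length $D_E(y)/2$ issuing from $y$ along the last axis, both functions keep their signs and vary by bounded factors. The mean value theorem gives $D_E|\partial_k\psi|\le C|\psi|$. Repeat for the other variables.
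\end{proof}

The next lemma is Kurdyka's argument \cite{k} with a parameter.

\begin{Lemma}[\bf desingularization in families]\label{talweg}
Let a definable set of pairs $(z,\theta)$, with $\theta$ bounded, be partitioned into finitely many definable $C^1$ manifolds, on each of which a definable function $v$ is $C^1$. At a point of such a manifold $M$ put
\[
\kappa(z,\theta):=\max\{\d v(0,\eta)\mid(0,\eta)\mbox{ is tangent to }M,\ \|\eta\|\le1\}.
\]
There is a bounded definable function $A(z,v)$, continuous and nondecreasing in $v$, such that for each $z$ we have $\kappa\,\partial_vA\ge1$ at all points $(z,\theta)$ whose value $v$ lies outside a finite set.
\end{Lemma}
\begin{proof}
Let $\underline\kappa(z,v)$ be the infimum of $\kappa$ over the points with given $z$ and $v$. If $\theta(z,v)$ is a definable choice of such a point, then $1\le\kappa\|\partial_v\theta\|$ for all but finitely many attained values $v$. If $\underline\kappa(z,\cdot)$ vanished on an interval, choices with $\kappa\le\ep$ would form a bounded definable family of curves with unbounded lengths. Hence, outside finitely many values, we can choose points with $\kappa\le2\underline\kappa$. Let $A(z,v)$ be twice the sum of the variations, up to $v$ and ignoring jumps, of the coordinates of $\theta(z,\cdot)$. These have boundedly many monotone pieces, so $A$ is definable and bounded. Finally, $\partial_vA\ge2\|\partial_v\theta\|\ge1/\underline\kappa$.
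\end{proof}

\section{Variational analysis of trajectories near a manifold}\label{sec3}
In Section \ref{sec4} we reduce Theorem \ref{main} to the case of a linear function. We therefore fix a unit vector $e\in\R^n$ and call $v=\la e,x\ra$ the \emph{height}.

\begin{Definition}[\bf ascent curve]
Let $\mathcal P$ be a finite partition of $\R^n$ into definable $C^1$ manifolds, and let $P_x$ be the orthogonal projection onto the tangent space at $x$ of the member containing $x$. A locally absolutely continuous curve $x(t)$ is an \emph{ascent curve} for $\mathcal P$ if $x'=\lambda P_xe$ with $\lambda(t)\ge0$ almost everywhere. We take $\lambda=0$ where $x'=0$.
\end{Definition}

We measure the position of $x$ relative to a center $p$ and a radius $\rho$. For $z=(p,\rho)\in\R^n\times(0,\infty)$ put
\begin{equation}\label{theta}
R:=\frac{\|x-p\|^2+\rho^2}{2\rho},\qquad\theta:=\frac{(x,R)-z}{R}=\frac{(2q,\ \|q\|^2-1)}{1+\|q\|^2},\qquad q:=\frac{x-p}{\rho}.
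\end{equation}
Thus $\theta$ is the unit vector corresponding to $q$ under stereographic projection. Given a $C^2$ manifold $B\subset\R^n\times(0,\infty)$, we call $z\in B$ a \emph{foot} of $x$ if $\theta\perp T_zB$. Since $\nabla_zR=-(R/\rho)\theta$, the feet are the critical points of $R$ on $B$. A \emph{path of feet} of a curve $x(t)$ is a choice of feet $z(t)$ that is locally of the form $\Lambda(x(t))$ with $\Lambda$ of class $C^1$.

\begin{Definition}[\bf regular end]
Let $B\subset\R^n\times(0,\infty)$ be a definable $C^2$ manifold. A \emph{regular end} of $B$ is an ultrafilter $\F$ of definable subsets of $B$ with the following properties. Every member has nonempty interior in $B$, the last coordinate $\rho$ tends to $0$ along $\F$, and every definable function $\psi$ on $B$ satisfies
\begin{equation}\label{reg}
\rho\|\nabla\psi\|\le C_\psi|\psi|\quad\mbox{on some member of }\F .
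\end{equation}
\end{Definition}

Every definable function has a limit in $[-\infty,\infty]$ along $\F$, and it is $C^1$ and of constant sign on an open member of $\F$. Applying \eqref{reg} to $\psi-\lim\psi$ gives
\begin{equation}\label{slow}
\rho\|\nabla\psi\|\to0\quad\mbox{along $\F$, for every bounded definable }\psi .
\end{equation}

\subsection{Lifting of tangent vectors}
The next lemma says that a bounded definable family of sets moves no faster than finitely many of its points. For one parameter, compare \cite{dd}.

\begin{Lemma}[\bf lifting estimate]\label{lift}
Let $\F$ be a regular end of $B$ and $M\subseteq B\times\R^l$ a definable $C^1$ manifold. Let $\Phi$ be a bounded definable $C^1$ map on $M$, and $\psi$ a definable $C^1$ function on $M$ that vanishes nowhere or everywhere. Then there are $V\in\F$, a constant $C$ and a bounded definable $C^1$ map $\sigma$ on $V$ with the following property. At each point of $M$ above $z\in V$, every $\zeta\in T_zB$ is the projection of tangent vectors $h,\tilde h$ of $M$ such that
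\begin{gather}
\|\d\Phi(h)\|\le\|\d\sigma(\zeta)\|,\label{lift1}\\
\|\d\Phi(\tilde h)\|\le C\|\zeta\|/\rho,\qquad|\d\psi(\tilde h)|\le C|\psi|\,\|\zeta\|/\rho .\label{lift2}
\end{gather}
\end{Lemma}
\begin{proof}
We may assume that the projection of $M$ belongs to $\F$. Let $\omega$ be the vector-valued form $\d\Phi$ or, when $\psi\ne0$, the form $(\d\Phi,\d\psi/\psi)$. A definable section $\xi$ of $M$ over a member of $\F$ is $C^1$ on a smaller member, and by \eqref{reg} we may assume there that
\begin{equation}\label{section}
\|\omega(\d\xi\,\zeta)\|\le C_\xi\|\zeta\|/\rho .
\end{equation}
The projection is a submersion at the points of a $C^1$ section. By definable choice, it is therefore a submersion everywhere above some $V\in\F$.

Let $\mathcal A_z$ be the set of covectors $\alpha$ on $T_zB$ for which there are a point above $z$ and a vector $\beta$ with $\|\beta\|\le1$ such that $\alpha(\d z(h))=\la\beta,\omega(h)\ra$ for all $h$ tangent to $M$ at that point. By linear duality, at any point above $z$,
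\[
\min\{\|\omega(h)\|\mid\d z(h)=\zeta\}\le\sup_{\alpha\in\mathcal A_z}\alpha(\zeta).
\]
A definable selection $\alpha(z)\in\mathcal A_z$ comes with a definable section $\xi$, and then $|\alpha(\zeta)|\le\|\omega(\d\xi\,\zeta)\|$. Hence $\mathcal A_z$ is bounded for all $z$ in a member of $\F$: otherwise a selection with $\|\alpha\|\ge\rho^{-2}$ would contradict \eqref{section}.

We may assume that the span of $\mathcal A_z$ has constant dimension $k$. Select definably $\alpha_1,\dots,\alpha_k\in\mathcal A_z$ spanning a parallelepiped of at least half the supremal volume, with sections $\xi_1,\dots,\xi_k$. By Cramer's rule, each element of $\mathcal A_z$ is a combination of the $\alpha_i$ with coefficients in $[-2,2]$. The minimum above is thus at most $2\sum_i\|\omega(\d\xi_i\,\zeta)\|$. This gives \eqref{lift1} with $\sigma=2\sqrt k\,(\Phi\circ\xi_1,\dots,\Phi\circ\xi_k)$, and it gives \eqref{lift2} by \eqref{section}.
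\end{proof}

\subsection{The angular estimate}
\begin{Theorem}[\bf angular estimate]\label{angle}
Fix $\mathcal P$, a regular end $\F$ of $B$, and $K\ge1$. There are constants $c,C$, a set $V\in\F$, and definable data on $V$, namely
\begin{itemize}
\item $C^1$ functions $\bar v_1<m_1<\bar v_2<\dots<m_{J-1}<\bar v_J$, all within $K\rho$ of $\la e,p\ra$,
\item a bounded map $\sigma(z)$ and a bounded function $G(z,v)$ that is nondecreasing in $v\in\R$,
\end{itemize}
with the following property. Let $x(t)$, $t_0\le t\le t_1$, be an ascent curve for $\mathcal P$ with a path of feet $z(t)\in V$ satisfying $R\le K\rho$. Define its \emph{index} by $j(t):=1+\#\{i\mid v(t)>m_i(z(t))\}$. Then:
\begin{itemize}
\item[\rm(i)] the index is nondecreasing;
\item[\rm(ii)] $\displaystyle c\int_{t_0}^{t_1}\|\theta'\|\,dt\le G(z(t_1),v(t_1))-G(z(t_0),v(t_0))+C\,\osc\sigma$, where $\osc\sigma$ is the diameter of $\sigma(z([t_0,t_1]))$;
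\item[\rm(iii)] $\displaystyle\int_{t_0}^{t_1}\rho^{-1}\|z'-\lambda\nabla\bar v_{j(t)}(z)\|\,dt\le C$.
\end{itemize}
\end{Theorem}
\begin{proof}
We shrink an open set $V\in\F$ finitely many times. The symbol $\ep$ stands for constants that can be made arbitrarily small by a last shrinking, once all functions have been chosen.

\medskip\noindent{\bf Step 1: levels.} Consider the pairs $(z,\theta)$ where $\theta$ is a unit normal to $B$ at $z$ and $R=\rho/(1-\theta_{n+1})\le K\rho$. The relation $(x,R)=z+R\theta$ makes $x$ and $v$ smooth functions of $(z,\theta)$. We have $R\ge\rho/2$ and $|v-\la e,p\ra|\le K\rho$. Partition this set into finitely many definable $C^1$ manifolds, called strata, each mapped by $x$ into one member of $\mathcal P$. Take $\kappa$ and $A$ from Lemma \ref{talweg}. Choose definable $C^1$ functions on $V$,
\[
\la e,p\ra-K\rho=v_1<v_2<\dots<v_l=\la e,p\ra+K\rho,
\]
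that include the exceptional values in this range, and such that $A(z,\cdot)$ is $C^1$ with monotone derivative between consecutive ones. Since $A$ is bounded, $\partial_vA\cdot\min_i|v-v_i|\le C$, and hence
\begin{equation}\label{near}
\min_i|v-v_i|\le C\kappa .
\end{equation}
Let $b(z,v)$ equal $i$ at $v=v_i$ and be affine in $v$ between these levels. Replacing $A$ by $A+b$, we have $\partial_vA>0$ and $\kappa\,\partial_vA\ge1$ off the levels. Keeping the function $\kappa$ unchanged, refine the strata so that on each of them $A$ and $b$ are $C^1$ and every $v-v_i$ has constant sign.

\medskip\noindent{\bf Step 2: velocities.} Let $h=(\zeta,\eta)$ be tangent to an original or refined stratum. Differentiating $(x,R)=z+R\theta$ and using $\theta\perp\zeta$ and $\theta\perp\eta$, we get $\|\d x(h)\|^2=\|\zeta+R\eta\|^2$. The symmetry of the second fundamental form of $B$ gives $\la z',\eta\ra=\la\theta',\zeta\ra$. Moreover, $\la x',\d x(h)\ra=\lambda\,\d v(h)$ for an ascent curve. By polarization, at almost every instant,
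\begin{equation}\label{ident}
\lambda\,\d v(h)=\la z',\zeta\ra+2R\la\theta',\zeta\ra+R^2\la\theta',\eta\ra .
\end{equation}
The velocity $(z',\theta')$ is tangent to its stratum almost everywhere, and it vanishes where $\lambda=0$. Until Step 5 we divide all time derivatives by $\lambda>0$, and so assume $\lambda=1$.

Taking $\zeta=0$ in \eqref{ident} gives
\begin{equation}\label{kappa}
\kappa\le R^2\|\theta'\| .
\end{equation}
Inserting in \eqref{ident} the vectors $\tilde h$ of \eqref{lift2}, for $\Phi=\theta$ and $\psi=v-v_i$, gives
\begin{equation}\label{base}
\|z'-\nabla v_i\|\le C\big(\rho\|\theta'\|+|v-v_i|/\rho\big).
\end{equation}
Next apply \eqref{lift1} to $\Phi=(\theta,A,b)$ on every stratum. Collect the resulting maps into one map $\sigma_0$ and put $N(\zeta):=\|\d\sigma_0(\zeta)\|$. By \eqref{slow},
\begin{equation}\label{N}
N(\zeta)\le\ep\|\zeta\|/\rho .
\end{equation}
We obtain a tangent vector $h=(z',\eta)$ with $\|\eta\|,|\d A(h)|,|\d b(h)|\le N(z')$. The velocity is the sum of $h$ and $(0,\theta'-\eta)$, and \eqref{ident} gives
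\begin{equation}\label{Q}
Q:=\d v(0,\theta'-\eta)\ge R^2\|\theta'\|\big(\|\theta'\|-N(z')\big).
\end{equation}
On the levels $v=v_i$ we have $Q=0$. Off these levels, the derivatives of $A$ and $b$ along the velocity satisfy
\begin{equation}\label{Ab}
|A'-Q\,\partial_vA|\le N(z'),\qquad|b'-Q\,\partial_vb|\le N(z').
\end{equation}

\medskip\noindent{\bf Step 3: one-way levels.} Call the gap $\Delta_i:=v_{i+1}-v_i$ \emph{wide} if $\rho^2N(\nabla v_i)/\Delta_i\to0$ along $\F$. Suppose that it is wide and that $i+\frac13\le b\le i+\frac23$. By \eqref{near} and \eqref{kappa}, $\Delta_i\le C\rho^2\|\theta'\|$. Then \eqref{base} and \eqref{N} give
\[
N(z')\le N(\nabla v_i)+\ep\|\theta'\|\le\ep\Delta_i/\rho^2+\ep\|\theta'\|\le C\ep\|\theta'\| .
\]
By \eqref{Q} and \eqref{Ab}, $b'\ge c\|\theta'\|-N(z')\ge0$. Hence the midpoint of a wide gap cannot be crossed downward. Let $m_1<\dots<m_{J-1}$ be these midpoints. This proves (i).

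The midpoints divide the levels $v_i$ into $J$ blocks. If the $i$-th gap is not wide, then $\Delta_i\le C\rho^2N(\nabla v_i)$. In that case \eqref{reg} and \eqref{N} give $N(\nabla\Delta_i)\le\ep N(\nabla v_i)$. So the numbers $N(\nabla v_i)$ within one block are comparable. Choose a level $\bar v_j$ in the $j$-th block and put $\mu_j(z):=N(\nabla\bar v_j)$. When the index is $j$, a level nearest to $v$ lies in this block, so $|v-\bar v_j|\le C(\kappa+\rho^2\mu_j)$ by \eqref{near}. With \eqref{kappa} and \eqref{base} we obtain
\begin{equation}\label{drift}
\|z'-\nabla\bar v_j\|\le C\rho\,(\|\theta'\|+\mu_j).
\end{equation}
By \eqref{N}, this implies
\begin{equation}\label{mu}
N(z')\le2\mu_j+\tfrac14\|\theta'\|,\qquad\mu_j\le2N(z')+\ep\|\theta'\| .
\end{equation}

\medskip\noindent{\bf Step 4: the control function.} Let $G$ be continuous in $v$, zero for $v\le v_1$, constant for $v\ge v_l$, and such that
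\[
\partial_vG=\min\big\{\partial_vA,\ 1/(\rho^2\mu_j)\big\}\quad\mbox{where the index is }j,
\]
with $1/0=\infty$. Piecewise, $G$ is affine in $v$ or differs from $A$ by a function of $z$. So it is definable and bounded, and we may assume that it is jointly continuous. Between $v_1$ and $v_l$ we can write $G=\Gamma(z,A)$ with $0\le\partial_A\Gamma\le1$.

Choose finitely many disjoint definable $C^1$ levels $\hat v(z)$, including the $v_i$ and the $m_j$, between which $A$ and $G$ are $C^1$. Enlarge $\sigma_0$ to a bounded $C^1$ map $\sigma$ by adding the functions $A(z,\hat v(z))$ and $G(z,\hat v(z))$, together with the maps that \eqref{lift1} provides for $\Phi=(A,\Gamma)$ on the open bands of the $(z,A)$-space. Put $N_1(\zeta):=\|\d\sigma(\zeta)\|\ge N(\zeta)$. Then $|\partial_z\Gamma\cdot\zeta|\le2N_1(\zeta)$ on these bands.

Between the levels $\hat v$, relations \eqref{Q}, \eqref{mu} and \eqref{kappa} give
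\[
Q\ge R^2\big(\tfrac12\|\theta'\|^2-4\mu_j^2\big),\qquad\frac{c}{\rho^2\max\{\|\theta'\|,\mu_j\}}\le\partial_vG\le\frac1{\rho^2\mu_j}.
\]
Hence $Q\,\partial_vG\ge c\|\theta'\|-C\mu_j$. By \eqref{Ab}, $G'\ge Q\,\partial_vG-3N_1(z')$. Using \eqref{mu} once more, we arrive at
\begin{equation}\label{G}
G'\ge c\|\theta'\|-CN_1(z').
\end{equation}

At almost every instant spent on a level $\hat v$, the derivatives of $A$ and $G$, taken along that level, are at most $N_1(z')$ in absolute value. We claim that $\|\theta'\|\le3N_1(z')$ there, so that \eqref{G} still holds. If $\hat v$ is one of the $v_i$, this follows from \eqref{Q} and $Q=0$. Otherwise it follows from \eqref{Q}, because $Q\,\partial_vA\le2N_1(z')$ by \eqref{Ab} and $R^2\|\theta'\|\,\partial_vA\ge1$.

\medskip\noindent{\bf Step 5: integration.} We return to the original time derivatives; \eqref{G} is unaffected. This inequality may be integrated. Indeed, near an instant at which $v=\hat v(z)$, the function $G(z,v)$ is the sum of the absolutely continuous function $G(z,\hat v(z))$ and a continuous function that vanishes when $v=\hat v(z)$ and is locally absolutely continuous elsewhere. It suffices to sum over the components of the open set of times $\{v\ne\hat v(z)\}$.

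For each coordinate $\sigma^i$ of $\sigma$ and each $j$, we may assume that $\la\nabla\sigma^i,\nabla\bar v_j\ra$ has constant sign on $V$. By \eqref{slow}, \eqref{drift} and \eqref{mu},
\[
\big|(\sigma^i\circ z)'-\lambda\la\nabla\sigma^i,\nabla\bar v_j\ra\big|\le\ep\big(\|\theta'\|+N_1(z')\big).
\]
On an interval of constant index, the variation of $\sigma^i\circ z$ is therefore at most $\osc\sigma+2\ep\int(\|\theta'\|+N_1(z'))$. There are at most $J$ such intervals, so
\begin{equation}\label{var}
\int_{t_0}^{t_1}N_1(z')\,dt\le C\,\osc\sigma+C\ep\int_{t_0}^{t_1}\|\theta'\|\,dt .
\end{equation}
For small $\ep$, inequalities \eqref{G} and \eqref{var} give (ii). In particular, both integrals in \eqref{var} are bounded by a constant, and (iii) follows from \eqref{drift} and \eqref{mu}.
\end{proof}

\section{Finiteness of Descent Flows}\label{sec4}
Let $x:[0,T)\to\R^n$, with $T\le\infty$, be a bounded ascent curve. Limits, the symbols $O$ and $o$, and the word ``eventually'' refer to $t\uparrow T$.

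\begin{Definition}[\bf approximation]
Choose orthonormal coordinates $x=(y,\tilde x)\in\R^k\times\R^{n-k}$. A definable map $\ph:\R^k\to\R^{n-k}$ is an \emph{approximation of order $k$} if $\nabla\ph(y(t))$ is eventually defined and bounded and, for every $E\subset\R^k$, eventually $y(t)\notin E$ and
\[
\delta_\ph(t):=\tilde x(t)-\ph(y(t))=o\big(D_E(y(t))\big).
\]
\end{Definition}

Suppose that $\ph$ is such a map. The continuous curve $y(t)$ eventually avoids the boundary of any given definable set, so it eventually lies inside or outside that set. Hence every definable function of $y(t)$ has a limit in $[-\infty,\infty]$.

A \emph{scale} is a positive definable function $s(y)$; its values on a set $E$ are immaterial. A function of $t$ is \emph{thin} if it is $o(D_E(y(t)))$ for every $E$. A definable set that eventually contains $y(t)$ eventually contains every ball of thin radius around $y(t)$. By Lemma \ref{log}, every scale varies by a factor $1+o(1)$ on such a ball.

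We need one more observation. Let $E'\subset\R^k\times\R$ be definable and nowhere dense. Over an open cell $W$ that eventually contains $y(t)$, the part of $E'$ with $\rho>0$ consists of the graphs of finitely many scales $s_i$. By Lemma \ref{log}, there are $E$ and $c$ such that
\begin{equation}\label{sep}
\dist((y,\rho);E')\ge\rho/2\quad\mbox{if }y\in W,\ \ 0<\rho\le cD_E(y),\ \mbox{ and }\rho/s_i(y)\notin[\tfrac14,4]\mbox{ for all }i .
\end{equation}

\subsection{Convergence Analysis}
\begin{Proposition}[\bf trichotomy]\label{tri}
For every approximation $\ph$, with $\delta=\delta_\ph$, one of the following holds: 
\begin{itemize}
\item[\rm(a)] eventually $\delta=0$;
\item[\rm(b)] $\delta/s(y)$ converges to a nonzero vector for some scale $s$;
\item[\rm(c)] eventually $\delta\ne0$, the direction $\delta/\|\delta\|$ converges, and $\|\delta\|/s(y)$ tends to $0$ or to $\infty$ for every scale $s$.
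\end{itemize}
\end{Proposition}
\begin{proof}
Let $Z$ be the graph of $\ph$ over an open definable set that eventually contains $y(t)$ and on which $\ph$ is $C^2$ with bounded gradient. We regard scales as functions on $Z$. By Lemma \ref{log}, $\|\nabla^2\ph\|\le C/D_E$ for some $E$. Since $\delta$ is thin, $x(t)$ eventually has a unique nearest point $p(t)\in Z$, which is locally a $C^1$ function of $x(t)$. Put $u:=x-p$ and $r:=\|u\|$. Then
\[
r\le\|\delta\|,\qquad\delta=Lu+o(r),\qquad L:=(-\lim\nabla\ph(y(t)),\ {\rm Id}),
\]
and $s(p)/s(y)\to1$ for every scale. It is therefore enough to prove the trichotomy for $u$ in place of $\delta$.

\medskip\noindent{\bf Feet at a thin scale.} Let $s$ be a thin scale, and let $B_s$ be its graph over the open part of $Z$ where it is $C^2$. By Lemma \ref{log}, the definable subsets of $B_s$ that eventually contain $(p(t),s(p(t)))$ form a regular end. The same lemma shows that $\nabla s$, $s\nabla^2s$ and $s\nabla^2\ph$ tend to zero on balls of thin radius.

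Consider the times at which $r\le K's(p)$, for a fixed $K'$. Center the coordinate $y$ at $p(t)$ and rescale it by $s(p(t))$. On the unit ball, the function $R/s(p(t))$ on $B_s$ then differs by $o(1)$ in the $C^2$ norm from a quadratic with minimizer $0$ and Hessian at least the identity. So $x(t)$ has a unique foot in this ball. By the implicit function theorem, these feet form a path of feet. They eventually lie in any given member of the end, and in \eqref{theta} we have
\begin{equation}\label{q}
q=u/s(p)+o(1).
\end{equation}
In particular, $R/\rho$ is bounded.

\medskip\noindent{\bf Case 1: some scale satisfies $r=O(s)$ but not $r=o(s)$.} For each $E$, the ratio $s/D_E$ has a limit and tends to zero along a sequence. Thus $s$ is thin. Theorem \ref{angle}(ii) on $B_s$ shows that $\theta$ has finite length near $T$. By \eqref{q}, $u/s$ converges, and (b) holds.

\medskip
From now on we exclude Case 1. The scales then split into the classes
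\[
\mathcal U:=\{s\mid r=o(s)\},\qquad\mathcal L:=\{s\mid\limsup r/s=\infty\}.
\]
Both are stable under multiplication by positive constants, and every $D_E$ belongs to $\mathcal U$. Also $s_-/s_+\to0$ for $s_-\in\mathcal L$ and $s_+\in\mathcal U$. In particular, the members of $\mathcal L$ are thin.

Put $B:=Z\times(0,\infty)$. Let $\F$ consist of the definable subsets of $B$ that contain a set of the form
\begin{equation}\label{annulus}
\{(p,\rho)\mid p\in W,\ s_-(p)<\rho<s_+(p)\},\qquad s_-\in\mathcal L\cup\{0\},\quad s_+\in\mathcal U,
\end{equation}
where $W\subseteq Z$ is definable and eventually contains $p(t)$. By cell decomposition, $\F$ is an ultrafilter. By \eqref{sep} and Lemma \ref{log}, it is a regular end.

Where $r>0$, the points $z=(p,r)$ form a path of feet on $B$, with $R=r$ and $\theta=(u/r,0)$. Take the data of Theorem \ref{angle} for this end, with $V$ of the form \eqref{annulus}. At late times, $z(t)\in V$ whenever $r>s_-(p)$.

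\medskip\noindent{\bf Case 2: $\mathcal L=\emptyset$.} Here $s_-=0$. Shrink $V$ so that each $\partial_\rho\bar v_j$ has constant sign. Suppose that at late times $r$ vanishes at $t_0$ and $t_1$ and is positive in between. By (i), the index has a constant value $i$ just after $t_0$ and a constant value $j\ge i$ just before $t_1$. Since $\log r\to-\infty$ at both ends, (iii) forces $\partial_\rho\bar v_i>0$ and $\partial_\rho\bar v_j<0$. Both levels tend to $\la e,p\ra$ as $\rho\downarrow0$. Hence $\bar v_j<\la e,p\ra<\bar v_i$, which contradicts $i\le j$.

So either $r=0$ eventually, which is (a), or $r>0$ eventually. In the second situation (ii) shows that $u/r$ converges, which is (c).

\medskip\noindent{\bf Case 3: $\mathcal L\ne\emptyset$.} We claim that $r/s\to\infty$ for every $s\in\mathcal L$. Then eventually $z(t)\in V$, and (c) again follows from (ii).

Suppose that the claim fails. After enlarging $s$ within $\mathcal L$, we have $s\ge2s_-$ and $\liminf r/s<\frac12$. Put $\chi:=\log(\rho/s(p))$. Its gradient is definable, and $\rho\|\nabla\chi\|\le2$ along $z(t)$ at late times. Take a cell decomposition adapted to the signs of all functions $\la\nabla\chi,\nabla\bar v_j\ra$. Over $p(t)$ its cells are bounded by finitely many scales, whose ratios to $s$ have limits. Let $K_0>1$ exceed all finite ones among these limits. Choose $K_1$ with $\log(K_1/K_0)>2C$, where $C$ is the constant in (iii).

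At late times each $\la\nabla\chi,\nabla\bar v_j\ra$ has a fixed sign on the band $K_0\le\rho/s\le K_1$. By (iii), \emph{the curve cannot cross this band in both directions with the same index}.

The components of $\{t\mid r>s/2\}$ on which $r/s$ exceeds $K_1$ form an infinite sequence tending to $T$. Let $\alpha_\nu$ and $\beta_\nu$ be the first and the last time in the $\nu$-th component at which $r=s$. On $[\alpha_\nu,\beta_\nu]$ we have $z\in V$, and the band is crossed in both directions. The index must therefore increase. That is, for some $j=j(\nu)$,
\begin{equation}\label{cross}
v(\alpha_\nu)\le m_j(z(\alpha_\nu)),\qquad v(\beta_\nu)>m_j(z(\beta_\nu)).
\end{equation}

On $[\beta_\nu,\alpha_{\nu+1}]$ we have $r\le K_1s$, so we can use feet on $B_s$. Let $G^*$ and $\sigma^*$ be given by Theorem \ref{angle} for that end, and let $g(t)$ be the value of $G^*$ along the curve. On this interval $r/s$ passes from $1$ to $\frac12$. By \eqref{q}, the length of $\theta$ on it is bounded below by a positive constant. Since $\sigma^*$ converges along the end, (ii) gives
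\begin{equation}\label{gain}
g(\alpha_{\nu+1})-g(\beta_\nu)\ge c-o(1).
\end{equation}

At the times $\alpha_\nu$ and $\beta_\nu$, the foot $(p,r)$ on $B$ lies in $B_s\subset B$, so it is also the foot on $B_s$. The function $G^*$ is nondecreasing in $v$, and each bounded definable function $G^*(z,m_j(z))$ converges along the end of $B_s$. Thus \eqref{cross} gives $g(\beta_\nu)\ge g(\alpha_\nu)-o(1)$. Together with \eqref{gain}, this contradicts the boundedness of $G^*$ and proves the claim.
\end{proof}

\begin{Theorem}[\bf non-oscillation of ascent curves]\label{nonosc}
A bounded ascent curve eventually lies inside or outside any given definable set.
\end{Theorem}
\begin{proof}
Apply Lemma \ref{talweg} without a parameter, to the height on an open ball containing the curve. Here $\kappa=\|P_xe\|$, $\|x'\|=\lambda\kappa$ and $v'=\lambda\kappa^2$. Off the finitely many exceptional heights, $\|x'\|\le(A\circ v)'$. On those heights, $v'=0$ and hence $x'=0$ almost everywhere. So the curve has finite length, and its limit is an approximation of order $0$.

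Let $k$ be the largest order of an approximation, and fix corresponding coordinates. If some approximation $\ph$ in these coordinates satisfies (a), then eventually $x=(y,\ph(y))$, and the conclusion follows from the same property of $y(t)$. We show that the other possibilities contradict the maximality of $k$.

\medskip\noindent{\bf Some $\ph$ satisfies (c).} Rotate $\tilde x$ so that $\delta/\|\delta\|$ tends to the first basis vector. Let $E'\subset\R^{k+1}$ be definable and nowhere dense. Apply \eqref{sep}, with $\rho=\delta_1$, to the image of $E'$ under the shear $(y,\tau)\mapsto(y,\tau-\ph_1(y))$. This shear is uniformly Lipschitz on balls of thin radius. Hence eventually $\dist((y,\tilde x_1);E')\ge c\|\delta\|$. The other coordinates of $\delta$ are $o(\|\delta\|)$, so $(\ph_2,\dots,\ph_{n-k})$ is an approximation of order $k+1$.

\medskip\noindent{\bf Every $\ph$ satisfies (b).} Write $\delta_\ph/s_\ph\to\omega_\ph\ne0$. The scale $s_\ph$ is thin, so $\nabla s_\ph\to0$. Thus $\ph+s_\ph\omega_\ph$ is another approximation, with error $o(s_\ph)$.

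Call a definable set $Y\subseteq\R^n$ \emph{close} if $\dist(x;Y)=O(s_\ph)$ for every approximation $\ph$. By the preceding observation, this implies $\dist(x;Y)=o(s_\ph)$ for every $\ph$. The definable function $\dist((y,\ph(y));Y)/s_\ph(y)$ has a limit. Hence, if $Y$ is not close, then
\begin{equation}\label{far}
\dist(x;Y)/s_\ph\to\infty\quad\mbox{for some }\ph .
\end{equation}
Scales are eventually comparable, so a finite union of sets that are not close is not close.

We claim that a close set has dimension greater than $k$. Otherwise, cell decomposition gives a close graph $Y$ of a definable $C^1$ map $\psi$ over an open cell that eventually contains $y(t)$. At some point within $O(s_\ph)$ of $y(t)$ we have $\psi-\ph=O(s_\ph)$. By Lemma \ref{log}, the same bound holds at $y(t)$, and $\nabla(\psi-\ph)\to0$. So $\psi$ is an approximation. Its gradient is bounded on balls of thin radius, which gives $\|\delta_\psi\|\le C\dist(x;Y)=o(s_\psi)$. This contradicts (b) and proves the claim.

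The set $\R^n$ is close. Let $Y$ be a close set of minimal dimension $k'$, so $k'>k$. Every definable set is a finite union of graphs of $C^1$ maps with bounded gradients over open subsets of coordinate planes. We may therefore assume that $Y$ is the graph of such a map $\psi$ over an open set $W\subseteq\R^{k'}$. Let $\pi$ be the projection onto that plane.

Take any $E\subset\R^{k'}$ containing the boundary of $W$. The set $Y_E:=\overline Y\cap\pi^{-1}(E)$ has dimension less than $k'$, so it satisfies \eqref{far} for some $\ph$. Choose $a(t)\in Y$ with $\|x-a\|=o(s_\ph)$. Lifting to $Y$ a shortest segment from $\pi a$ to $E$, we get $\dist(\pi a;E)\ge c\,\dist(a;Y_E)$. It follows that $D_E(\pi x)/s_\ph\to\infty$, and that the segment from $\pi a$ to $\pi x$ eventually lies in $W$. Hence
\[
\|x-(\pi x,\psi(\pi x))\|\le C\|x-a\|=o\big(D_E(\pi x)\big).
\]
Thus $\psi$, extended by zero, is an approximation of order $k'>k$.
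\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We turn $\gamma$ into a bounded ascent curve. Let $S:\R^n\to\R^{n+1}$ be the inverse stereographic projection, which is bounded, semialgebraic and conformal. Put $\hat f:=-f/\sqrt{1+f^2}$ on $\dom f$. Fill the jumps in the graph of the nondecreasing function $v=\hat f(\gamma(t))$ with vertical segments, and parametrize the result by $\tau=t+v$. The functions $t(\tau)$ and $v(\tau)$ are nondecreasing and $1$-Lipschitz, so the bounded curve
\[
x(\tau):=\big(S(\gamma(t(\tau))),\,v(\tau)\big)\in\R^{n+2}
\]
is locally absolutely continuous. Let $e$ be the last basis vector. Let $\mathcal P$ consist of the manifolds $\hat M:=(S,\hat f)(M)$, for $M$ as in Definition \ref{traj}, and of a finite definable $C^1$ partition of the rest of $\R^{n+2}$.

For almost every $\tau$ with $t'(\tau)=0$ we have $x'=v'e$. By the tangency principle, this equals $v'P_xe$. For almost every $\tau$ with $t'(\tau)>0$, the instant $t(\tau)$ is not a jump and satisfies \eqref{flow}. Then $x\in\hat M$, and $x'$ is tangent to $\hat M$. By conformality, $x'$ is orthogonal to $T_x\hat M\cap e^\perp$. Since $\la x',e\ra\ge0$, it is a nonnegative multiple of $P_xe$. Thus $x$ is an ascent curve.

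Reversing time and replacing $e$ by $-e$ gives another ascent curve. Theorem \ref{nonosc} therefore applies from each side at every point of the closure of the parameter interval in $[-\infty,\infty]$. By compactness, the set of $\tau$ with $x(\tau)\in S(\Omega)\times\R$ has finitely many components. Its image under $t(\cdot)$ is $\gamma^{-1}(\Omega)$.
\end{proof}

\begin{Corollary}[\bf finitely many smooth pieces]\label{pieces}
Let $\gamma:I\to\R^n$ be a descent trajectory of a definable function $f$, and let $q\ge2$ be an integer.
\begin{itemize}
\item[\rm(i)] $I$ is a finite union of points and open intervals. On each of these intervals, $\gamma$ is constant or traces an integral curve of $-\nabla_Mf$, where $M$ is a definable $C^q$ manifold on which $f$ is $C^q$.
\item[\rm(ii)] On each nonconstant piece, the unit tangent has a limit at both ends.
\item[\rm(iii)] If $\gamma$ is a subderivative flow, then for all but finitely many $t$ it is $C^q$ near $t$, and $\gamma'(t)$ solves \eqref{search} at $\gamma(t)$.
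\end{itemize}
\end{Corollary}
\begin{proof}
Refine the partition in Definition \ref{traj} so that the manifolds and the restrictions of $f$ are $C^q$. Apply Theorem \ref{main} to each manifold and to the zero set of each $\nabla_Mf$. Then \eqref{flow} and uniqueness for $C^1$ vector fields give (i).

Applying the theorem to sublevel sets shows that every bounded definable function has one-sided limits along $\gamma$. For the coordinates of $-\nabla_Mf/\|\nabla_Mf\|$, this is (ii).

A subderivative flow satisfies $\gamma'=-\nabla_Mf/\|\nabla_Mf\|$ on each open piece, so it is $C^q$ there. The points of $M$ at which this vector solves \eqref{search} form a definable set. This set contains $\gamma(t)$ for almost every $t$ in the piece, hence for all but finitely many.
\end{proof}

\noindent{\bf Concluding remarks:} Every descent trajectory of a definable function in problem \eqref{comp} consists of finitely many smooth pieces, however irregular the function is. Three questions remain open here. The proof gives no bound on the number of pieces. It concerns continuous time, whereas discrete iterates can zigzag across a kink forever. Finally, Lemma \ref{log} fails when the unrestricted exponential is definable, so our theorem does not cover trajectories that escape to infinity under an exponential or logistic loss.

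\end{document}
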